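# Cryo-EM reconstruction of mass-conserving motions from known coordinates: sharp limits for spectral volumes and for all estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** A flexible molecule can be reconstructed from cryo-EM images by giving each image a conformational coordinate and regressing the volume on that coordinate. The Laplacian spectral volumes of Moscovich, Halevi, Andén and Singer perform this regression linearly. We determine how far it can be improved.

In our model the coordinates lie on a closed $d$-dimensional manifold, the viewing directions are uniform, and both are known exactly. Images are line integrals with white noise of variance $\sigma^2\ge1$ per pixel. The molecule is a bounded density whose mass moves along trajectories with $m$ bounded derivatives.

To reach a small fixed mean squared error at resolution $1/N$, every linear method needs order $\sigma^2N^{2+d}$ images in the worst case, even among sliding rigid bodies. Spectral volumes built on Laplace–Beltrami eigenfunctions attain this order. Among all methods the optimal order is $\sigma^2N^{2+d/m}$. It is attained by nonnegative least squares over trajectories, and a version of polynomial size loses only a factor $\log N$. We also find the minimax risk for every sample size and resolution, up to constants, except for a logarithmic gap when $d=2m\ge4$.

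*Keywords:* electron cryomicroscopy, continuous heterogeneity, spectral volumes, minimax lower bounds, linear estimators, dynamic tomography

## 1. Introduction

Many macromolecules work by changing shape. Single-particle electron cryomicroscopy (cryo-EM) records one noisy projection of each of many copies of a molecule, each frozen in its own conformation. When the conformations form a continuum, no two images show the same volume. A reconstruction must therefore pool images of different volumes, and pooling blurs whatever moves.

A common strategy has two stages. The first assigns a conformational coordinate to each image, for instance by covariance estimation at low resolution [2, 3]. The second estimates the volume at high resolution as a function of that coordinate. We ask how many images the second stage needs. Two kinds of method are in use.

### 1.1. Regression of volumes

Moscovich, Halevi, Andén and Singer [1] expand the volume in $r$ eigenvectors of a graph Laplacian built from the coordinates. The coefficients, called *spectral volumes*, are fitted by least squares. Their convergence theorems hold at a fixed resolution and involve an approximation error $h(r)$ whose decay is assumed. Gilles and Singer [4] use kernel regression for the same step.

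There are reasons to expect such methods to be optimal. Laplacian eigenfunctions are an optimal basis for a Sobolev ball [5], and regression on graph Laplacian eigenvectors attains minimax rates over Sobolev classes [6]. These results treat the unknown as a general smooth function. They do not use the fact that mass leaving one voxel arrives in another.

### 1.2. Regression of motions

Other methods deform a reference structure [7, 8]. The closest to [1] is that of Esteve-Yagüe et al. [9], who expand the angles of a known backbone in the same eigenvectors. These fits are nonconvex, and we know of no bounds on the number of images they need.

In dynamic imaging, motion estimation has been made convex by taking the unknown to be a measure on trajectories [10, 11], with recovery guarantees for separated point masses. Statistical rates are known for other targets, such as the mean and covariance of a random volume [12] and the velocity field of an evolving distribution [13].

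### 1.3. Our contribution

We study bounded densities whose mass moves along $C^m$ trajectories over a closed $d$-dimensional manifold. Coordinates and uniform viewing directions are known, and the noise is white with variance $\sigma^2\ge1$ per pixel. The worst-case number of images needed for a small fixed error at resolution $1/N$ is as follows.

| Motions | Best linear estimator | Best estimator |
|---|---|---|
| None | $\asymp\sigma^2N^2$ | $\asymp\sigma^2N^2$ |
| $C^m$ trajectories | $\asymp\sigma^2N^{2+d}$ | $\asymp\sigma^2N^{2+d/m}$ |
| Affine trajectories | $\asymp\sigma^2N^{2+d}$ | $O(\sigma^2N^2\log N)$ |

The limiting form of the spectral volume estimator attains the middle column. No change of graph, basis or fixed linear regularizer improves its exponent. For $m=1$ no estimator does. For $m\ge2$ the largest possible saving is of order $N^{d(1-1/m)}$, and it requires no template, rigidity or spatial smoothness of the motion.

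The two exponents count different things. A linear method pays for each of the $N^d$ conformations that are distinguishable at resolution $1/N$. The best method pays for the $N^{d/m}$ bits that describe a single trajectory at that resolution.

**Remark 1.** Gaps between linear and nonlinear methods are classical [14, 15], as is the poor linear approximability of transport [16]. Our nonlinear upper bound uses the convex aggregation argument of [17], and our lower bounds use the van Trees method [18]. To our knowledge, the rates and the mass-conserving constructions that establish them are new.

Section 2 states the model. Sections 3 and 4 describe the estimators and their size. Section 5 gives the theorems and Section 6 gives examples. The proofs are in Appendix A.

## 2. Problem formulation

### 2.1. Forward model

Let $\Omega$ be the closed unit ball of $\mathbb R^3$ and let $m\ge1$ be an integer. Three assumptions hold throughout.

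**Assumption 1.** The coordinates $\beta_1,\dots,\beta_n$ are i.i.d. with law $\nu$ on a smooth, compact, connected submanifold $\mathcal B\subset\mathbb R^q$ of dimension $d\ge1$, without boundary. The density of $\nu$ is bounded above and away from zero.

A *trajectory* is a $C^m$ map $\gamma:\mathbb R^q\to\mathbb R^3$ with $\gamma(\mathcal B)\subset\Omega$ whose derivatives of orders $1,\dots,m$ have operator norm at most 1. Let $\Gamma_m$ be the set of trajectories, with the topology of locally uniform convergence.

**Assumption 2.** There is a finite nonnegative Borel measure $\mu$ on $\Gamma_m$ such that the volume $x_\beta$ is the image of $\mu$ under $\gamma\mapsto\gamma(\beta)$. For every $\beta\in\mathcal B$, this volume has a density with $0\le x_\beta\le1$.

We call such a family a *motion* and write $\mathcal X_m$ for the class of motions. Trajectories may cross, and neighbouring ones need not be related. The total mass is at most $|\Omega|$.

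**Assumption 3.** For an integer $N\ge4$ and a real $\sigma\ge1$, the images are
$$y_s=P_sx_s+\frac{\sigma}{N}\,\varepsilon_s,\qquad x_s=x_{\beta_s},\qquad s=1,\dots,n.$$
Here $P_s$ integrates along a uniformly random direction $\theta_s$, and $\varepsilon_s$ is standard Gaussian white noise on $\theta_s^\perp\cong\mathbb R^2$. All coordinates, directions and noise terms are independent.

The noise averaged over a pixel of side $1/N$ has variance $\sigma^2$, while $0\le P_sx_s\le2$. So the signal-to-noise ratio per pixel is bounded.

### 2.2. Inverse problem

Write $\mathcal Ff(k)=\int e^{-2\pi ik\cdot u}f(u)\,du$. Fix a low-pass filter $G$ such that $\mathcal FG$ is smooth and radial, takes values in $[0,1]$, equals 1 for $|k|\le1/2$ and vanishes for $|k|\ge1$. Put $G_N(u)=N^3G(Nu)$.

An estimator sees $(\beta_s,\theta_s,y_s)_{s\le n}$ and, as in [1], returns one volume $\hat x_s$ per image. Its risk is
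$$\mathbb E\,\frac1n\sum_{s=1}^n\|\hat x_s-G_N*x_s\|_{L^2(\Omega)}^2 .$$

An estimator is *linear* if $(\hat x_s)_s=f_0+L(y_1,\dots,y_n)$. The offset $f_0$ and the operator $L$ may depend arbitrarily on all coordinates and directions. We require $L$ to be Hilbert–Schmidt, so that it acts on white noise. When the graph is built from the $\beta_s$, the least-squares step of [1] is linear. So is kernel regression with bandwidths fixed in advance.

Let $R$ be the minimax risk over $\mathcal X_m$, and let $R_{\rm lin}$ be the minimax risk among linear estimators. Set
$$\delta=\frac{\sigma^2N^2}{n},\qquad \tau=\delta N^{d/m}.$$
Positive constants $c,C$, and those implied by $\asymp$, depend only on $\mathcal B\subset\mathbb R^q$, $\nu$, $m$ and $G$.

## 3. Methods

### 3.1. Filtered backprojection

For $H\in\{G,G*G\}$, define a radial function $\kappa$ on $\mathbb R^2$ by $\mathcal F\kappa(k)=2|k|\,\mathcal FH(k)$. The filtered backprojection of image $s$ is
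$$b_s^H(u)=\big\langle y_s,\;N^3\kappa(N(\cdot-u^\perp))\big\rangle ,$$
where $u^\perp$ is the projection of $u$ onto $\theta_s^\perp$. By Lemma 1 below, it is unbiased for $H_N*x_s(u)$.

### 3.2. Spectral volumes

Given functions $\phi^{(0)},\dots,\phi^{(r-1)}\in L^2(\nu)$, sample them at the $\beta_s$. Let $\{\hat\phi^{(\ell)}\}$ be an orthonormal basis of the span of the sampled vectors in $\mathbb R^n$. On $\Omega$, define
$$\hat\alpha^{(\ell)}=\frac1{\sqrt n}\sum_s\hat\phi_s^{(\ell)}b_s^G,\qquad \hat x_s=\sqrt n\sum_\ell\hat\phi_s^{(\ell)}\hat\alpha^{(\ell)}.\tag{1}$$
Unless stated otherwise, the $\phi^{(\ell)}$ are the first $r$ Laplace–Beltrami eigenfunctions of $\mathcal B$.

This is a limiting form of the estimator in [1]. Eigenfunctions replace the graph eigenvectors, and the normal matrix is replaced by its block-diagonal limit (compare Remark 3 there). The approximation error of the basis is
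$$h(r)^2=\sup_{x\in\mathcal X_m}\ \inf_{\alpha}\int\Big\|G_N*x_\beta-\sum_{\ell<r}\alpha^{(\ell)}\phi^{(\ell)}(\beta)\Big\|^2_{L^2(\Omega)}d\nu(\beta).$$

### 3.3. Trajectory least squares

Let $\mathcal D$ be a finite dictionary of maps $\mathcal B\to\mathbb R^3$. Score each one by averaging the backprojections along it:
$$S(\gamma)=\frac1n\sum_sb_s^{G*G}(\gamma(\beta_s)).$$
Weights $w=(w_\gamma)$ define volumes $f_s^w=\sum_\gamma w_\gamma G_N(\cdot-\gamma(\beta_s))$. We solve
$$\hat w\in\operatorname*{argmin}_{w\ge0,\ \sum w_\gamma\le|\Omega|}\ \frac1n\sum_s\|f_s^w\|^2_{L^2(\mathbb R^3)}-2\sum_\gamma w_\gamma S(\gamma)\tag{2}$$
and return $\hat x_s=f_s^{\hat w}$.

## 4. Algorithms and computational complexity

Problem (2) is a convex quadratic program in $|\mathcal D|$ variables. Its matrix has entries $n^{-1}\sum_s(G*G)_N(\gamma(\beta_s)-\gamma'(\beta_s))$. For $0<\eta\le1$ we use three dictionaries.

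**(a) A net.** Take a smallest $(\eta/N)$-net of $\Gamma_m$ in the supremum norm on $\mathcal B$. Its size is exponential in a power of $N$.

**(b) Local polynomials.** Tile $\mathbb R^q$ by cubes of side $(\eta/N)^{1/m}$. At most $C(N/\eta)^{d/m}$ of them meet $\mathcal B$. For each cube, take the Taylor polynomials of degree $m-1$ of all trajectories about its centre, and round their coefficients to multiples of $\eta/N$. This leaves at most $(CN/\eta)^C$ polynomials. Solve (2) separately for the images whose coordinates lie in each cube.

**(c) Affine maps.** Round the coefficients of the affine trajectories to multiples of $\eta/N$. This leaves at most $(CN/\eta)^{3(q+1)}$ maps.

In each case, every trajectory under consideration is within $C\eta/N$ of the dictionary on the relevant set of coordinates. For fixed $q,m,\eta$, programs (b) and (c) have size polynomial in $N$. The exponents are large, and we make no claim of practical speed.

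## 5. Theory

### 5.1. Warmup: a molecule that does not move

If $x_\beta$ does not depend on $\beta$, the average of the $b_s^G$ has risk at most $C\delta$. The minimax risk over such molecules is of order $\min\{1,\delta\}$ (Appendix A.6). Thus one motionless volume costs $\sigma^2N^2$ images.

### 5.2. Linear estimators

**Theorem 1 (Spectral volumes are optimal among linear estimators).** Under Assumptions 1–3,
$$R_{\rm lin}\asymp\min\big\{1,\ \tau^{2m/(2m+d)}+\delta N^d\big\}.$$
Estimator (1) attains this order for a suitable $r\ge0$. The lower bound $c\min\{1,\delta N^d\}$ holds already over rigid bodies that slide along a fixed axis, with displacement affine in $\beta$.

The next result quantifies, in mean square, the approximation error assumed in [1].

**Theorem 2 (Number of spectral volumes).** Under Assumptions 1 and 2, any $r$ functions in $L^2(\nu)$ satisfy
$$h(r)\ge c\quad\text{if }r\le cN^d,\qquad h(r)\ge cNr^{-m/d}\quad\text{if }r\ge N^d.$$
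The Laplace–Beltrami eigenfunctions satisfy $h(r)\le CNr^{-m/d}$ for $r\ge CN^d$.

For $m\ge2$ the error therefore falls abruptly, from order 1 to order $N^{1-m}$, as $r$ passes through order $N^d$.

### 5.3. General estimators

**Theorem 3 (Trajectory least squares).** Under Assumptions 1–3, the risk of (2) is at most $C(\eta^2+\Xi)$, where for the three dictionaries
$$\Xi_{\rm (a)}=\sqrt\tau\int_0^1\max(z,\eta)^{-d/(2m)}dz,\qquad \Xi_{\rm (b)}=\sqrt{\tau\,\eta^{-d/m}\log(N/\eta)},\qquad \Xi_{\rm (c)}=\sqrt{\delta\log(N/\eta)}.$$
Bounds (a) and (b) hold for every motion. Bound (c) holds when $\mu$ is carried by affine trajectories.

Our main result shows that, between them, the two estimators are optimal.

**Theorem 4 (Minimax risk).** Under Assumptions 1–3, and unless $d=2m\ge4$,
$$R\asymp\min\Big\{1,\ \tau^{2m/(2m+d)}+\min\{\sqrt\tau,\ \delta N^d\}\Big\}.$$
If $d=2m\ge4$, the lower bound is unchanged, and the upper bound holds with an extra factor $\log(2+1/\tau)$.

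**Corollary 1.** Fix a sufficiently small target risk. Under Assumptions 1–3, the numbers of images needed to reach it are those in the table of Section 1.3, with constants that also depend on the target. Program (b) reaches it with $O(\sigma^2N^{2+d/m}\log N)$ images.

**Remark 2.** Suppose that (2) is run with estimates $\hat\beta_s\in\mathcal B$, and that the family $(\beta_s,\hat\beta_s)_s$ is independent of all directions and noise. Then Theorem 3 holds with the extra term $CN^2\max_s\mathbb E|\hat\beta_s-\beta_s|^2$. So coordinates accurate to a small multiple of $1/N$ suffice. The lower bound in Theorem 4 also applies to estimators that are given neither coordinates nor directions.

**Remark 3.** The densities in our lower bounds are at most $3/4$. Any fixed motion of density at most $1/4$ can be added without affecting the proofs. For example, add $q$ small separate blobs, the $i$th displaced in proportion to the $i$th entry of $\beta$. The hard molecules then have a conformational manifold diffeomorphic to $\mathcal B$.

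## 6. Examples

Affine trajectories include both ion channel motions simulated in [1], when these are written in their natural parameters. Those parameters need not be the PCA coordinates. The bounds below are worst-case bounds over all motions with affine trajectories on the given $\mathcal B$.

*Spinning.* Rotation about an axis is affine in $\beta=(\cos\vartheta,\sin\vartheta)$. On the circle, linear estimators need order $\sigma^2N^3$ images.

*Stretching.* Shifting each slice by a multiple of a planar displacement is affine in that displacement. Here $\mathcal B$ is a square, which has a boundary. However, the lower bounds use only boundedness of $\mathcal B$ and property (A.5) below, and Theorem 3(c) uses only boundedness. Linear estimators therefore need at least order $\sigma^2N^4$ images.

*Two tumbling domains.* A rotated point is linear in the rotation matrix. On $\mathcal B=\mathrm{SO}(3)^2$, linear estimators need order $\sigma^2N^8$ images.

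In all three cases, trajectory least squares needs $O(\sigma^2N^2\log N)$ images.

## 7. Conclusion

In this model, spectral volumes achieve the best worst-case order available to a linear method. Their cost $N^d$ is unavoidable when trajectories have only one bounded derivative. For smoother trajectories, positivity and conservation of mass reduce it to $N^{d/m}$, and no further.

The analysis has limits. It does not address how the coordinates are obtained, and the upper bounds omit the contrast transfer function. The linear lower bound does not cover tuning that depends on the images, such as the bandwidth selection in [4]. The logarithmic gap at $d=2m\ge4$ remains open.

## Appendix A. Proofs

### A.1. Two basic estimates

For uniform $\theta$, polar coordinates give
$$\mathbb E\int_{\theta^\perp}f(k)\,dk=\int_{\mathbb R^3}\frac{f(k)}{2|k|}\,dk.\tag{A.1}$$
We write $\|\cdot\|_{\psi_2}$ for the sub-Gaussian norm.

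**Lemma 1.** Conditionally on the coordinates, the fields $b_s^H$ are independent, and
$$\mathbb E\,b_s^H(u)=H_N*x_s(u),\qquad\|b_s^H(u)\|_{\psi_2}\le C\sigma N,\qquad\|b_s^H(u)-b_s^H(u')\|_{\psi_2}\le C\sigma N^2|u-u'|.$$

*Proof.* By the Fourier slice theorem, the signal part of $b_s^H(u)$ is
$$\int_{\theta_s^\perp}2|k|\,\mathcal FH(k/N)\,\mathcal Fx_s(k)\,e^{2\pi ik\cdot u}dk.$$
The formula for the mean follows from (A.1).

Both $\kappa$ and $\nabla\kappa$ lie in $L^2$. They also lie in $L^1$: in a smooth dyadic decomposition of $\mathcal F\kappa$, the piece at $|k|\asymp2^{-j}$ contributes $O(2^{-j})$ to either $L^1$ norm.

Since $|P_sx_s|\le2$, the signal part is bounded by $2N\|\kappa\|_1$. The noise part is Gaussian with standard deviation $\sigma N\|\kappa\|_2$. For increments, use $\|\kappa(\cdot+z)-\kappa\|_p\le|z|\,\|\nabla\kappa\|_p$ with $|z|\le N|u-u'|$ and $p=1,2$. ∎

Next let $E_N(u)=N^3(1+N|u|)^{-4}$. Since $G$ is a Schwartz function, $\|E_N\|_1\le C$ and $0\le x_\beta\le1_\Omega$, we have
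$$|D^jG_N(u+u')|\le C_jN^j(1+N|u'|)^4E_N(u),\qquad\|E_N*x_\beta\|_\infty+\|E_N*x_\beta\|_2\le C.\tag{A.2}$$
In particular, suppose every point of the mass of $x_\beta$ is displaced by at most $C\eta/N$, with $\eta\le1$. Then $G_N*x_\beta$ changes pointwise by at most $C\eta\,E_N*x_\beta$, and so by at most $C\eta$ in $L^2(\mathbb R^3)$.

### A.2. Proof of Theorem 3

Condition on the coordinates. Put $Z(\gamma)=S(\gamma)-\mathbb ES(\gamma)$ and
$$\mathcal E(w)=\frac1n\sum_s\|f_s^w-G_N*x_s\|^2_{L^2(\mathbb R^3)}.$$
By Lemma 1, $\mathbb ES(\gamma)=n^{-1}\sum_s\langle G_N*x_s,G_N(\cdot-\gamma(\beta_s))\rangle$. The objective in (2) therefore equals $\mathcal E(w)-2\sum w_\gamma Z(\gamma)$, up to a term independent of $w$. For every feasible $w$,
$$\mathcal E(\hat w)\le\mathcal E(w)+4|\Omega|\max_{\gamma\in\mathcal D}|Z(\gamma)|.$$
Choose $w$ by moving the mass of $\mu$ to the nearest dictionary elements. By (A.2), $\mathcal E(w)\le C\eta^2$.

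For independent centred variables, $\|\sum X_s\|_{\psi_2}^2\le C\sum\|X_s\|_{\psi_2}^2$ [19, Proposition 2.6.1]. Lemma 1 then gives
$$\|Z(\gamma)\|_{\psi_2}\le C\sqrt\delta,\qquad\|Z(\gamma)-Z(\gamma')\|_{\psi_2}\le C\sqrt\delta\,\min\{1,N\|\gamma-\gamma'\|_\infty\}.$$
The first bound implies $\mathbb E\max|Z|\le C\sqrt{\delta\log(2|\mathcal D|)}$. This proves (c).

For (b), a cube containing $n'\ge1$ coordinates has expected average error at most $C\eta^2+C\sigma N\sqrt{\log(N/\eta)/n'}$. Multiply by $n'/n$ and sum over cubes. Cauchy–Schwarz gives $\sum\sqrt{n'}\le C\sqrt{n(N/\eta)^{d/m}}$, which proves (b).

For (a), let $\mathcal N(z)$ be the covering number of $\mathcal D$ at radius $z$. Dudley's inequality [19, Theorem 8.1.3] gives
$$\mathbb E\max|Z|\le C\sqrt\delta\Big(1+\int_0^1\sqrt{\log\mathcal N(z/N)}\,dz\Big).$$
A bounded subset of $C^m([0,1]^d)$ has log covering number $O(z^{-d/m})$ in the supremum norm [20]. Apply this to $\Gamma_m$ in finitely many charts, and use $\mathcal N\le|\mathcal D|$ at small radii. We obtain $\log\mathcal N(z/N)\le C(N/\max(z,\eta))^{d/m}$, which proves (a). ∎

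For Remark 2, condition on the $\hat\beta_s$ as well. Only the bound on $\mathcal E(w)$ changes. The extra term comes from $\|G_N*(x_\beta-x_{\beta'})\|_2\le CN|\beta-\beta'|$. This follows from (A.2) when $N|\beta-\beta'|\le1$, and from boundedness otherwise.

### A.3. Upper bounds in Theorems 1 and 2

Estimator (1) is $\hat x_s=\sum_{s'}\Pi_{ss'}b_{s'}^G$, where $\Pi$ is an orthogonal projector of rank at most $r$. By Lemma 1, its variance term is at most $C\sigma^2N^2\|\Pi\|_{\rm HS}^2/n\le C\delta r$. Its squared bias is at most the empirical error of any fixed expansion in the $\phi^{(\ell)}$. Taking expectations, for any basis,
$$\text{risk of (1)}\le h(r)^2+C\delta r.\tag{A.3}$$

We now bound $h(r)$ for the eigenfunctions. Their eigenvalues satisfy $\lambda_\ell\ge c\ell^{2/d}$ by Weyl's law. Put $\Lambda=c'r^{1/d}$, with $c'$ small enough that $\lambda_r\ge2(6\pi\Lambda)^2$. If $r\ge CN^d$, then $\Lambda\ge N$.

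Define $F(\beta,u)=\int G_N(u-\gamma(\beta))\,d\mu(\gamma)$ for all $\beta\in\mathbb R^q$. Then $|F|\le CN^3$, and $F(\beta,\cdot)=G_N*x_\beta$ on $\mathcal B$. Let $W$ be a real, even Schwartz function on $\mathbb R^q$ whose Fourier transform equals 1 for $|\xi|\le2$ and vanishes for $|\xi|\ge3$. Put $W_\Lambda=\Lambda^qW(\Lambda\,\cdot)$. Convolution with $W_\Lambda$ acts on the variable $\beta$.

*Step 1: smoothing changes $F$ little.* We claim that
$$|W_\Lambda*F-F|\le CN\Lambda^{-m}\quad\text{on }\mathcal B\times\mathbb R^3.\tag{A.4}$$
Fix $\beta\in\mathcal B$ and a trajectory $\gamma$. Write
$$\gamma(\beta+z)=\gamma(\beta)+Jz+Q(z)+O(|z|^m),$$
where $J=D\gamma(\beta)$ and $Q$ collects the Taylor terms of degrees $2,\dots,m-1$. With $u_0=u-\gamma(\beta)$, set
$$g(z)=\sum_{j<m}\frac1{j!}D^jG_N(u_0-Jz)[-Q(z)]^{\otimes j}.$$
Since $\|J\|\le1$, the function $g$ is a sum of polynomials times bounded functions with spectrum in $|\xi|\le N$. Hence $\int W_\Lambda g=g(0)=G_N(u_0)$.

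Put $z=\zeta/\Lambda$. All displacements from $u_0$ are then at most $C(1+|\zeta|)^m/N$. Also $N|Q(z)|\le C\Lambda^{-1}(1+|\zeta|)^m$. Taylor's theorem and (A.2) give
$$\begin{aligned}|G_N(u-\gamma(\beta+z))-g(z)|&\le C\big(N|z|^m+(N|Q(z)|)^m\big)(1+|\zeta|)^{4m}E_N(u_0)\\&\le CN\Lambda^{-m}(1+|\zeta|)^CE_N(u_0).\end{aligned}$$
Integrate against $|W(\zeta)|\,d\zeta\,d\mu(\gamma)$. Since $\int E_N(u_0)\,d\mu=E_N*x_\beta(u)\le C$, this proves (A.4).

*Step 2: reduction to plane waves.* Multiply $F$ by a fixed smooth, compactly supported cutoff equal to 1 within distance 1 of $\mathcal B$. Convolve with $W_\Lambda$ and call the result $\tilde F$. On $\mathcal B$ it differs from $W_\Lambda*F$ by at most $CN^3\int_{|\zeta|>\Lambda}|W|\le C\Lambda^{-m}$.

For each $u$, the function $\tilde F(\cdot,u)$ is an integral of the waves $e_\xi(\beta)=e^{2\pi i\xi\cdot\beta}$ over $|\xi|\le3\Lambda$. The coefficients are bounded by $CN^3$.

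*Step 3: plane waves have negligible high modes.* Let $|\xi|\le3\Lambda$ and $\ell\ge r$. Normalize $\phi^{(\ell)}$ and integrate with respect to Riemannian volume. For smooth $f$ on $\mathcal B$,
$$(\lambda_\ell+\Delta)(fe_\xi)=(pf+\mathcal Tf)e_\xi,$$
where
$$p=\lambda_\ell-4\pi^2|\nabla(\xi\cdot\beta)|^2\ge\lambda_\ell/2,\qquad \mathcal Tf=\Delta f+4\pi i\,\nabla(\xi\cdot\beta)\cdot\nabla f+2\pi i\,f\,\Delta(\xi\cdot\beta).$$
The left side is orthogonal to $\phi^{(\ell)}$. Replacing $f$ by $f/p$ gives
$$\int fe_\xi\phi^{(\ell)}=-\int\mathcal T(f/p)\,e_\xi\phi^{(\ell)}.$$
The function $\lambda_\ell/p$ is bounded in every $C^j$ norm, and $|\xi|\le\sqrt{\lambda_\ell}$. So $\|\mathcal T(f/p)\|_{C^j}\le C_j\lambda_\ell^{-1/2}\|f\|_{C^{j+2}}$. Iterating $j$ times from $f=1$ yields $|\int e_\xi\phi^{(\ell)}|\le C_j\lambda_\ell^{-j/2}$.

For a large fixed $j$, it follows that
$$\sum_{\ell\ge r}|\langle\tilde F(\cdot,u),\phi^{(\ell)}\rangle|^2\le C_jN^6\Lambda^{2q}\sum_{\ell\ge r}\ell^{-2j/d}\le C\Lambda^{-2m}.$$
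Integrate over $u\in\Omega$, add the errors from Steps 1 and 2, and use the bound on the density of $\nu$. This gives $h(r)\le CNr^{-m/d}$.

Finally, take $r=\lceil\max\{CN^d,(N^2/\delta)^{d/(2m+d)}\}\rceil$ in (A.3). The risk is at most $C(\delta N^d+\tau^{2m/(2m+d)})$. The choice $r=0$ has risk at most $|\Omega|$. ∎

### A.4. Two families of hard motions

Project $\mathcal B$ onto one of its tangent planes and rescale. Near the point of tangency this is a diffeomorphism. We thus obtain an affine map $t:\mathbb R^q\to\mathbb R^d$, a weight $\omega:\mathcal B\to[0,1]$ and a constant $c_0>0$ such that
$$\int f(t(\beta))\,\omega(\beta)\,d\nu(\beta)=c_0\int_{[0,1]^d}f(t)\,dt\qquad\text{for all measurable }f\ge0.\tag{A.5}$$
We abbreviate $t(\beta)$ and $t(\beta')$ to $t$ and $t'$.

Fix a nonzero $\Psi\in C_c^\infty((0,1)^3)$ such that $\psi=\partial_1^d\Psi$ satisfies $|\psi|\le1/2$. Let $j$ range over $\{0,\dots,\lfloor N/4\rfloor-1\}^3$, and put $\psi_j(u)=\psi(Nu-j)$ and $\Psi_j(u)=\Psi(Nu-j)$. The voxels $N^{-1}(j+[0,1)^3)$ fill a block $O\subset[0,1/4]^3$.

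For positive integers $M$ and $K\le\lceil N/M\rceil$, define the velocities
$$\mathcal V=\frac{c_1M}{N}\{0,\dots,K-1\}^d.$$
Their entries are at most $c_1$, a small constant. For $v\in\mathcal V$ write $f^{v,t}(u)=f(u-(v\cdot t)e_1)$. If $c_1$ is small, then $|v\cdot t|\le1/2$ on $\mathcal B$, so the translates of $O$ stay in $\Omega$. We also require $\beta\mapsto v\cdot t$ to have gradient at most $1/2$.

**Prior I: a sliding rigid body.** Take $M=1$ and $K=N$. Draw $v$ uniformly from $\mathcal V$ and draw independent uniform signs $\xi_j$. Set
$$x_\beta=\tfrac12\Big(1_O+\sum_j\xi_j\psi_j\Big)^{v,t}.$$
This is a motion with affine trajectories.

**Prior II: superposed deforming bodies.** Take $M\ge N^{1/m}$ and put $\eta_0=c_1NM^{-m}\le1$. Fix a nonzero $\chi\in C_c^\infty((0,1)^d)$ with values in $[0,1]$. Put $\chi_l(t)=\chi(Mt-l)$ for $l\in\{0,\dots,M-1\}^d$. Draw independent $\xi_{vjl}$ with density $\cos^2(\pi\xi/2)$ on $[-1,1]$, and set
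$$x_\beta=\frac1{2K^d}\sum_{v\in\mathcal V}\Big(1_O+\eta_0\sum_{j,l}\xi_{vjl}\,\chi_l(t)\,\psi_j\Big)^{v,t}.\tag{A.6}$$

**Lemma 2.** If $c_1$ is small enough, every family (A.6) belongs to $\mathcal X_m$.

*Proof.* The products $\chi_l\psi_j$ have disjoint supports, so $0\le x_\beta\le3/4$.

For $|z|\le1$, consider the map $u\mapsto u+z\,\partial_1^{d-1}\Psi(u)\,e_1$. It is the identity near the boundary of the unit cube. Along lines parallel to $e_1$ it is increasing, with derivative $1+z\psi\ge1/2$. It is therefore a diffeomorphism of the cube. Its inverse $T_z$ is smooth in $(z,u)$ and carries Lebesgue measure to the density $1+z\psi$.

For each $v$, $j$ and $u\in[0,1]^3$, define
$$\gamma(\beta)=N^{-1}\big(j+T_{z(t)}(u)\big)+(v\cdot t)e_1,\qquad z(t)=\eta_0\sum_l\xi_{vjl}\chi_l(t).$$
Give these maps the mass $(2K^dN^3)^{-1}du$. The resulting volumes are exactly (A.6).

For $1\le i\le m$, the chain rule bounds the $i$th derivative of the first term of $\gamma$ by $CN^{-1}\eta_0M^i\le Cc_1$. So $\gamma\in\Gamma_m$ when $c_1$ is small. ∎

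To each prior we attach the finite-rank operators
$$\Sigma(\beta,\beta')=a\,\rho(t,t')\,K^{-d}\sum_{v\in\mathcal V}\sum_j\psi_j^{v,t}\otimes\psi_j^{v,t'}.\tag{A.7}$$
For Prior I, take $a=1/4$ and $\rho=1$. For Prior II, take $a=\eta_0^2/(4K^d)$ and $\rho(t,t')=\sum_l\chi_l(t)\chi_l(t')$. In both cases:

- $a\le1$ and $0\le\rho\le1$;
- $\int_{[0,1]^d}\rho(t,t)\,dt\ge c$;
- for each $t$, the restriction of $\rho(t,\cdot)$ to $[0,1]^d$ is supported in a cube of side $1/M$.

### A.5. A lower bound for both priors

**Lemma 3.** Under Prior I every linear estimator, and under Prior II every estimator, has Bayes risk at least
$$c\min\{a,\ \delta(KM)^d\}.$$

*Proof.* We may assume that the Bayes risk is finite.

*Step 1: a test vector uncorrelated with the estimator.* Stack the volumes into $X=(x_s)_s$. Let $P$ and $A$ be block diagonal, with blocks $P_s$ and
$$A_sf=(\omega(\beta_s)/n)^{1/2}\,1_\Omega\,(G_N*f).$$
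Put $\hat F_s=(\omega(\beta_s)/n)^{1/2}1_\Omega\hat x_s$. The Bayes risk is at least $\mathbb E\|\hat F-AX\|^2$. Let $\Sigma$ have blocks $\Sigma(\beta_s,\beta_{s'})$.

Condition on the coordinates and directions. Write $X=\bar X+\sum_i\xi_if_i$, where $\bar X$ comes from the terms $1_O$.

- Under Prior I, put $Y=\sum_i\xi_if_i$. Then $\mathbb E[Y\mid v]=0$ and $\Sigma=\mathbb E[Y\otimes Y]$.
- Under Prior II, $\bar X$ and the $f_i$ are deterministic, and $\Sigma=\sum_if_i\otimes f_i$. Put $Y=\sum_ig(\xi_i)f_i$ with $g(\xi)=\pi\tan(\pi\xi/2)$. Direct integration gives $\mathbb Eg=0$, $\mathbb E[\xi g(\xi)]=1$ and $\mathbb Eg^2=\pi^2$.

In both cases define
$$V=A\Big(Y-\frac N\sigma\,\Sigma P^*\varepsilon\Big).$$
We claim that $\mathbb E\langle\hat F,V\rangle=0$. Under Prior I, $\hat F=f_0+L(PX+\sigma\varepsilon/N)$ for some $f_0$ and $L$, and so
$$\mathbb E\langle\hat F,V\rangle=\mathbb E\langle LPY,AY\rangle-\mathbb E\langle L\varepsilon,A\Sigma P^*\varepsilon\rangle.$$
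Both terms equal $\operatorname{tr}(LP\Sigma A^*)$.

Under Prior II, the posterior density of $\xi$ vanishes on the boundary of its cube. Its logarithmic derivative in $\xi_i$ therefore has posterior mean zero. That derivative is $-g(\xi_i)+(N/\sigma)\langle Pf_i,\varepsilon\rangle$. Hence $\mathbb E[V\mid y]=0$, and the claim follows.

Now average over coordinates and directions as well. Put
$$T=\mathbb E\operatorname{tr}(A\Sigma A^*),\qquad U=\frac{N^2}{\sigma^2}\,\mathbb E\|P\Sigma A^*\|_{\rm HS}^2.$$
In both cases $\mathbb E\langle AX,V\rangle=T$ and $\mathbb E\|V\|^2\le\pi^2T+U$. By Cauchy–Schwarz,
$$\mathbb E\|\hat F-AX\|^2\ge\frac{T^2}{\pi^2T+U}.\tag{A.8}$$

*Step 2: the size of $T$.* The function $G*\psi$ is nonzero, because $\mathcal F\psi$ is analytic and nonzero. It is itself analytic, so its $L^2$ norm on $[0,1]^3$ is positive. Every translated voxel lies in $\Omega$. Hence $\|1_\Omega(G_N*\psi_j^{v,t})\|^2\ge cN^{-3}$. Summing over $j$ and using (A.5) gives $T\ge ca$.

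*Step 3: the size of $U$.* Define
$$D(k,k')=\sum_j\mathcal F\psi_j(k)\,\overline{\mathcal F\psi_j(k')},\qquad\Phi(z)=K^{-d}\sum_{v\in\mathcal V}e^{-2\pi iv\cdot z}.$$
By (A.7), Plancherel's theorem, the slice theorem and (A.1),
$$\mathbb E_\theta\|P_\theta\Sigma(\beta,\beta')\|_{\rm HS}^2=a^2\rho(t,t')^2\iint\frac{|D(k,k')|^2}{2|k|}\,|\Phi(k_1t-k_1't')|^2\,dk\,dk'.\tag{A.9}$$

The function $|\Phi|^2$ is a product of $d$ factors. Each has period $N/(c_1M)$ and mean $1/K$. A nonnegative periodic function has integral over an interval at most its mean times the sum of the length and the period. So for $k_1'\ne0$,
$$\begin{aligned}\int_{[0,1]^d}\rho(t,t')^2|\Phi(k_1t-k_1't')|^2dt'&\le\frac1{(KM)^d}\Big(1+\frac N{c_1|k_1'|}\Big)^d\\&\le\frac C{(KM)^d}\Big(1+\frac{N^{2d}}{|k_1'|^{2d}}\Big).\end{aligned}\tag{A.10}$$

The singular weight is absorbed by the identity $\mathcal F\psi_j(k')=(2\pi ik_1'/N)^d\,\mathcal F\Psi_j(k')$. The $\psi_j$ have disjoint supports and squared norms $O(N^{-3})$, and the same holds for the $\Psi_j$. Plancherel's theorem in $k'$ gives
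$$\iint\frac{|D(k,k')|^2}{2|k|}\Big(1+\frac{N^{2d}}{|k_1'|^{2d}}\Big)dk\,dk'\le CN^{-3}\sum_j\int\frac{|\mathcal F\psi_j(k)|^2}{|k|}\,dk\le CN^{-4}.\tag{A.11}$$
In the last step there are at most $N^3$ integrals, and each is $O(N^{-4})$ by scaling.

Since $\|A_{s'}\|^2\le\omega(\beta_{s'})/n$,
$$U\le\frac{N^2}{\sigma^2n}\sum_{s,s'}\mathbb E\big[\omega(\beta_{s'})\,\|P_s\Sigma(\beta_s,\beta_{s'})\|_{\rm HS}^2\big].$$
For $s=s'$, use $|\Phi|\le1$ in (A.9). By (A.11), the term is at most $Ca^2N^{-4}$.

For $s\ne s'$, integrate over $\beta_{s'}$ first, using (A.5) and (A.10). By (A.11), the term is at most $Ca^2N^{-4}(KM)^{-d}$. Therefore
$$U\le\frac{Ca^2}{\sigma^2N^2}\Big(1+\frac n{(KM)^d}\Big)\le Ca+\frac{Ca^2}{\delta(KM)^d}.$$
The right side of (A.8) increases with $T$. Substituting the bounds on $T$ and $U$ proves the lemma. ∎

### A.6. Completion of the proofs

**Lower bound in Theorem 4.** For all integers $M\ge N^{1/m}$ and $1\le K\le\lceil N/M\rceil$, Prior II gives
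$$R\ge c\min\{N^2M^{-2m}K^{-d},\ \delta(KM)^d\}.$$
First take $K=1$ and $M=\lceil N^{1/m}\max\{1,\tau^{-1/(2m+d)}\}\rceil$. This gives $R\ge c\min\{1,\tau^{2m/(2m+d)}\}$, which settles the case $\tau\ge1$.

For $\tau<1$, also take $M=\lceil N^{1/m}\rceil$ and $K=\min\{\lceil\tau^{-1/(2d)}\rceil,\lceil N/M\rceil\}$. The first entry of the minimum is at least $c\sqrt\tau$. The second is at least $\min\{\sqrt\tau,\delta N^d\}$. Together the two choices prove the lower bound.

**Upper bound in Theorem 4.** For $\tau\ge1$, use the zero estimator. Otherwise take $\eta=\tau^{m/(2m+d)}$ in Theorem 3(a). The integral there is:

- $O(1)$ if $d<2m$;
- $O(\eta^{1-d/(2m)})$ if $d>2m$;
- $1+\log(1/\eta)$ if $d=2m$.

Since $\sqrt\tau\,\eta^{1-d/(2m)}=\eta^2$, the risk is at most $C(\tau^{2m/(2m+d)}+\sqrt\tau)$, with the extra logarithm when $d=2m$. Use the better of this estimator and (1). When $(d,m)=(2,1)$ we have $\delta N^d=\tau$, so (1) attains the stated order without a logarithm. ∎

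**Lower bound in Theorem 1.** Prior I gives $c\min\{1,\delta N^d\}$ over sliding rigid bodies. The other term follows from $R_{\rm lin}\ge R$. ∎

**Lower bounds in Theorem 2.** By (A.3), every basis satisfies $h(r)^2\ge R_{\rm lin}-C\delta r$. The left side does not depend on $n$ or $\sigma$, and every $\delta>0$ occurs for some $n$ and $\sigma\ge1$.

Taking $\delta=N^{-d}$ gives $h(r)^2\ge c-Cr/N^d$, which proves the first bound. For $r\ge N^d$, take $\delta=c'N^2r^{-(2m+d)/d}$ with $c'\le1$. Then $\tau\le1$, and
$$h(r)^2\ge\big(c\,(c')^{2m/(2m+d)}-Cc'\big)N^2r^{-2m/d}.$$
A small $c'$ proves the second bound. ∎

**The motionless case.** In (A.6), take $M=K=\eta_0=1$ and replace $\chi$ by the constant 1. The volumes no longer depend on $\beta$, and the three properties listed after (A.7) still hold. The proof of Lemma 3 gives the lower bound $c\min\{1,\delta\}$ for all estimators. Lemma 1 and the zero estimator give the matching upper bound. ∎

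**Proof of Corollary 1.** The first row of the table is the motionless case. Since $\tau\le\delta N^d$, Theorem 1 shows that the linear minimax risk is small exactly when $\delta N^d$ is small. This holds for affine trajectories too, because Prior I uses only those. By Theorem 4, $R$ is small exactly when $\tau$ is small, including when $d=2m$. The two logarithmic bounds follow from Theorem 3(b) and (c), with $\eta$ a small constant. ∎
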